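# Polynomial relaxation to the invariant measure for the periodic cubic NLS with a heat bath on two Fourier modes

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the cubic nonlinear Schrödinger equation on the circle, focussing or defocussing, and its Gibbs measure $\nu$ on the ball $\Omega_N=\{u\in L^2:\int|u|^2<N\}$. At the times of a Poisson process, the Fourier coefficients of index $0$ and $1$ are resampled from their conditional Gibbs distribution. The other modes have neither noise nor damping. For every $N>0$ and every nonzero coupling constant, the field approaches $\nu$ at a polynomial rate. If the initial law has a density in $L^2(\nu)$, then after $n$ collisions its Wasserstein distance $W_1$ from $\nu$ is $O(n^{-\alpha})$, where $\alpha>0$ is an absolute constant; in continuous time, this distance belongs to $L^q(0,\infty)$ for a finite $q$. If the density is Lipschitz, then the relative entropy after $n$ collisions is $O(n^{-2\alpha})$. There is no spectral gap, and in the worst case over densities of $L^2$ norm at most $2$ the distance is at least a constant multiple of $1/n$. The proof uses a Poisson bracket identity to replace the nonlinear flow by the linear one.

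**Classification:** 37L55; 35Q55; 82C31

## 1. Introduction

Let ${\bf T}={\bf R}/2\pi{\bf Z}$ carry normalized Lebesgue measure, and write $u=\sum_k u_ke^{ikx}$ and $\omega_k=1+k^2$. For real $\lambda\neq0$, the Hamiltonian
$$H=H_0+U,\qquad H_0(u)=\frac12\sum_k\omega_k|u_k|^2,\qquad U(u)=-\frac\lambda4\int_{\bf T}|u|^4\tag{1.1}$$
generates the cubic Schrödinger equation
$$i\partial_tu=-\partial_x^2u+u-\lambda|u|^2u.\tag{1.2}$$
The focussing case is $\lambda>0$, and the term $u$ only rotates the phase. The flow $\Phi_t$ conserves $M(u)=\int|u|^2$, so it acts on $\Omega=\Omega_N=\{u\in L^2({\bf T};{\bf C}):M(u)<N\}$. Let $\mu$ be the law of $\sum_k\omega_k^{-1/2}(\xi_k+i\xi_k')e^{ikx}$, where the $\xi_k,\xi_k'$ are independent standard Gaussian variables. Lebowitz, Rose and Speer [17] introduced the Gibbs measure
$$\nu(du)=Z^{-1}{\bf I}_\Omega(u)e^{-U(u)}\mu(du),\tag{1.3}$$
and Bourgain [7] proved its invariance under $\Phi_t$.

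Equation (1.2) is completely integrable, so the isolated field does not relax to $\nu$. One therefore couples it to a heat bath and asks how long relaxation takes. When the bath acts on every mode, this is a question about functional inequalities. Lebowitz, Mounaix and Wang [16] obtained a spectral gap, uniformly in a frequency truncation, on regions where $H$ is convex. Blower [5] used convexity to obtain logarithmic Sobolev and transportation inequalities for small $\lambda N$. Li, Li and Tolomeo [18] proved the logarithmic Sobolev inequality for all $N$, with a careful treatment of the cutoff. Carlen, Fröhlich and Lebowitz [9] proved exponential relaxation to a grand canonical ensemble, with noise that weakens at high frequency but acts on all the modes.

There are also mixing theorems for NLS with degenerate noise, such as [11, 12, 19], in which the damping acts on infinitely many modes. Rey-Bellet and Thomas [21] coupled a nonlinear wave equation to reservoirs through finitely many degrees of freedom, and proved invariance of its Gibbs measure. We know of no earlier rate of convergence for (1.2) when both noise and dissipation are confined to finitely many modes. In this paper we obtain one, for a collisional bath of the kind introduced by Bergmann and Lebowitz [4] and Andersen [3].

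**Definition** (Heat bath) Fix $\gamma>0$ and a finite set $\Sigma\subset{\bf Z}$ that contains $0$ and $1$; the main case is $\Sigma=\{0,1\}$. The field follows $\Phi_t$ between the points of an independent Poisson process of rate $\gamma$, which we call collisions. At each collision, $(u_k)_{k\in\Sigma}$ is resampled from its conditional distribution under $\nu$ given $(u_k)_{k\notin\Sigma}$. We write $\Pi$ for the corresponding conditional expectation on $L^2(\nu)$. For an initial law $f\nu$, let $\nu_t$ be the law at time $t$, and $\nu^{(n)}$ the law just after the $n$th collision.

Lipschitz constants and the Wasserstein distance $W_1$ refer to the $L^2({\bf T})$ metric on $\Omega$. Our main estimate concerns the deterministic flow. It states that there is an absolute constant $\theta>0$ such that, for all $N>0$ and $\lambda\ne0$, all $f\in L^2(\nu)$ and all Lipschitz $g$,
$$|{\rm Cov}_\nu(f,g)|\le C_{\lambda,N}\,{\rm Lip}(g)\,\|f\|_{L^2(\nu)}^{1-\theta}\,{\cal E}(f)^{\theta/2},\qquad{\cal E}(f)=\int_0^{12}\|(I-\Pi)(f\circ\Phi_{-t})\|^2_{L^2(\nu)}dt.\tag{1.4}$$
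This resembles the weak Poincaré inequalities of Röckner and Wang [22], but ${\cal E}$ measures variation only in the modes of $\Sigma$.

With $\alpha=\theta/4$, we deduce that
$$\frac{c_0}{n}\le\sup\bigl\{W_1(\nu^{(n)},\nu):\|f\|_{L^2(\nu)}\le2\bigr\}\le\frac{C_0}{n^{\alpha}}\qquad(n\ge1),\tag{1.5}$$
where $c_0,C_0>0$ depend on $\lambda,N,\gamma$ and $\Sigma$. For Lipschitz $f$ we obtain ${\rm Ent}(\nu^{(n)}\mid\nu)=O(n^{-2\alpha})$. In continuous time the rate is obtained in integrated form, and it gives a power rate in the almost sure ergodic theorem. We do not determine the best exponent, and we do not treat Langevin baths.

The usual way to spread a degenerate perturbation through phase space is to iterate Lie brackets, following Hörmander [14] and Agrachev and Sarychev [1]. The number of brackets needed to reach the $k$th mode then grows with $k$, which obstructs a polynomial estimate. We take only one bracket of time averages of the bath coordinates. This suffices because the quartic potential $U$ is itself a bracket of two derivatives of $H$, up to a constant and a multiple of the mass; see (3.7). Consequently, a function that is transported by (1.2) and hardly depends on the bath modes is also approximately transported by the *linear* equation. The linear flow separates the couplings $u_k\bar u_{k+1}$ by their frequencies $2k+1$, an idea familiar from bilinear quantum control [10], and these couplings reach every mode at polynomial cost.

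Section 2 collects estimates on the flow and on random Fourier series. In section 3 we compute the brackets, in section 4 we remove the nonlinearity, and in section 5 we prove (1.4). Section 6 contains the rates of convergence, and section 7 the lower bounds.

## 2. The flow and the Gaussian measure

We regard $L^2$ as a real Hilbert space with $\langle u,v\rangle=\Re\int u\bar v$ and norm $\|\cdot\|$. With $\partial_k=\partial/\partial u_k$, the Poisson bracket is
$$\{A,B\}=\langle\nabla A,-i\nabla B\rangle=2i\sum_k(\bar\partial_kA\,\partial_kB-\partial_kA\,\bar\partial_kB),\tag{2.1}$$
extended bilinearly to complex functions. For a function $a$ on ${\bf T}$, we write $\partial_a$ for the derivative in the direction $a$. The linear flow $S_t$ multiplies $u_k$ by $e^{-i\omega_kt}$, and $L$ denotes differentiation along $S_t$. Let $P_n$ be the Dirichlet projection onto $|k|\le n$.

The letters $c,C$ in exponents denote positive absolute constants, which may change from line to line. Constants implied by $\lesssim$ may depend on $\lambda,N,\gamma,\Sigma$, and on the order of a derivative or moment.

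We write $\|\cdot\|_*$ for the norm of ${\rm H}^{2/5}$, which has all moments under $\mu$. We shall use that ${\rm H}^{1/3}\subset L^6$, that products of two or three elements of ${\rm H}^{2/5}$ lie in ${\rm H}^{1/5}$, and that $\|(S_t-I)v\|_{{\rm H}^r}\lesssim|t|^{\eta/2}\|v\|_{{\rm H}^{r+\eta}}$ for $0\le\eta\le2$.

By [7, 17], see also [20],
$$\int_\Omega e^{p|U|}d\mu<\infty\qquad(p<\infty).\tag{2.2}$$
For a random variable $A$ on $\Omega$, we write $A=O(\beta)$ if $\|A\|_{L^p(\Omega;\mu)}\lesssim\beta$ for every finite $p$. By (2.2), one may equivalently use $\nu$.

**Lemma 2.1** *(i) The maps $\Phi_t$ form a continuous group of smooth symplectic transformations of $L^2$, which commute with translations and preserve $M$ and $\nu$. On each ball of $L^2$, the Fréchet derivatives satisfy*
$$\|d^j(\Phi_t-S_t)(u)\|\lesssim|t|^c\qquad(|t|\le1,\ j\ge0).\tag{2.3}$$
*(ii) On each ball of $L^2$, for $|t|\le1$ and $j\ge0$,*
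$$\|d^j(\Phi_t-S_t)(u)[h_1,\dots,h_j]\|_*\lesssim|t|^c(1+\|u\|_*)\prod_l\|h_l\|_*.\tag{2.4}$$

**Proof.** (i) This is Bourgain's $L^2$ theory [6] together with his invariance theorem [7]. We recall the source of the factor $|t|^c$. By the embedding $X^{0,3/8}\subset L^4$, the Duhamel term on an interval of length $\tau$ is a trilinear map of norm $O(\tau^c)$ on $X^{0,b}$, for a fixed $b$ slightly greater than $1/2$. The Picard series therefore converges on any given ball for small $\tau$, and termwise differentiation gives (2.3). Conservation of mass extends the bound to $|t|\le1$. The flow is symplectic on smooth data, hence on $L^2$ by density.

(ii) Let $v$ be the function on the left of (2.4), and let $v^y=v(\cdot+y)$. Translation invariance and (2.3) give
$$\|v^y-v\|\lesssim|t|^c\Bigl(\|u^y-u\|\prod_l\|h_l\|+\sum_l\|h_l^y-h_l\|\prod_{l'\ne l}\|h_{l'}\|\Bigr).$$
Now use the equivalence of $\|v\|_*^2$ with $\|v\|^2+\int_{-\pi}^\pi\|v^y-v\|^2|y|^{-9/5}dy$. $\square$

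Fix a smooth decreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $n\ge3$, let $\Theta_n(y)=e^y\chi(y/\log n)$, so that each derivative of $\Theta_n$ is $\lesssim n^2$. We introduce the set of three potentials
$${\cal V}=\Bigl\{U,\ \int|u|^2\cos x,\ \int|u|^2\sin x\Bigr\},$$
and write $V_n=V\circ P_n$ for $V\in{\cal V}$.

**Lemma 2.2** *(i) For $V\in{\cal V}$,*
$$V-V_n=O(n^{-1}),\qquad LV_n=O(n^{1/2}),\qquad\|\nabla V-\nabla V_n\|=O(n^{-c}).\tag{2.5}$$
*(ii) Each of $\Theta_n(U_n)e^{-U}$, $\Theta_n'(U_n)e^{-U}$ and $\Theta_n(-U_n)e^{U}$ equals $1+O(n^{-1})$.*

**Proof.** (i) Let $w=u-P_nu$, and expand $V(P_nu+w)$ in powers of $w$. Given $P_nu$, the linear term is Gaussian under $\mu$, with variance at most $n^{-2}\|\nabla V(P_nu)\|^2$. The other terms contain at least two factors $w(x)$, each Gaussian with variance $\lesssim1/n$. This gives the first estimate. The Sobolev inequalities above give $\|\nabla V-\nabla V_n\|\lesssim n^{-c}(1+\|u\|_*)^3$, which is the third.

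Next, $LU_n$ is a multiple of
$$\sum(k_1^2-k_2^2+k_3^2-k_4^2)\,u_{k_1}\bar u_{k_2}u_{k_3}\bar u_{k_4},$$
summed over $|k_j|\le n$ with $k_1-k_2+k_3-k_4=0$. The coefficient vanishes if $\{k_1,k_3\}$ meets $\{k_2,k_4\}$, and distinct remaining monomials are orthogonal in $L^2(\mu)$. The two largest of the $\omega_{k_j}$ are comparable, so their product dominates the squared coefficient, up to a constant. Hence
$$\|LU_n\|_{L^2(\mu)}^2\lesssim n\Bigl(\sum_k\omega_k^{-1}\Bigr)^2\lesssim n.$$
For the quadratic potentials, $LV_n$ is the real or imaginary part of $\sum_{k=-n}^{n-1}i(2k+1)u_k\bar u_{k+1}$, whose terms are orthogonal and bounded in $L^2(\mu)$. Higher moments follow by hypercontractivity [15].

(ii) On the set where $|U-U_n|\le1$ and $|U|\le\log n-1$, each expression differs from $1$ by at most $e|U-U_n|$. By (2.2) and (i), the complement of this set in $\Omega$ has measure $\lesssim n^{-p}$ for every $p$. There the expressions are $\lesssim n^2e^{|U|}$, so Hölder's inequality completes the proof. $\square$

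## 3. Poisson brackets of the bath coordinates

From here until the proof of Theorem 5.2, $f$ is a real function on $\Omega$ with $|f|\le1$. We put $f_s=f\circ\Phi_{-s}$, and suppose that
$$\int_{-6}^6\|f_s-\Pi f_s\|^2_{L^2(\nu)}ds\le\delta^2,\qquad0<\delta\le1.\tag{3.1}$$
For $a$ among $\pm1,\pm i,\pm e^{ix},\pm ie^{ix}$, let
$$\ell_a(u)=\langle u,ia\rangle,\qquad C_a(u)=\partial_aH(u)=\langle(1-\partial_x^2)a,u\rangle-\lambda\langle|u|^2u,a\rangle.$$
Then $\{G,\ell_a\}=\partial_aG$, and $(d/dt)\,\ell_a\circ\Phi_t=-C_a\circ\Phi_t$ on ${\rm H}^{2/5}$.

Let ${\cal B}$ consist of the smooth functions on $L^2$ which have bounded derivatives of every order and vanish outside $\Omega_{N'}$ for some $N'<N$. When $K$ has derivative $\dot K$ along $\Phi_t$, we put
$$D_KG=\{G,K\}+G\dot K.$$
This is the expression whose mean vanishes in the classical KMS condition [2].

**Lemma 3.1** *For $j=1,2$, let $\varphi_j\in C_c^\infty(-1,1)$ and $K_j=\int\varphi_j(t)\,\ell_{a_j}\circ\Phi_t\,dt$. Let $K=\{K_1,K_2\}$. Then for $G\in{\cal B}$ and $|s|\le5$,*
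$$\Bigl|\int f_s\,D_KG\,d\nu\Bigr|\lesssim\delta\,\|\varphi_1\|_{C^1}\|\varphi_2\|_{C^1}\|G\|_{C^2}.\tag{3.2}$$

**Proof.** By Lemma 2.1, $K_j$ and $\dot K_j=-\int\varphi_j'(t)\,\ell_{a_j}\circ\Phi_t\,dt$ are smooth, and their derivatives on $\Omega$ are $\lesssim\|\varphi_j\|_{C^1}$. Thus $D_{K_j}$ maps ${\cal B}$ into itself. Since $\Phi_t$ is symplectic, $\dot K=\{\dot K_1,K_2\}+\{K_1,\dot K_2\}$, and Jacobi's identity gives
$$D_K=D_{K_2}D_{K_1}-D_{K_1}D_{K_2}.\tag{3.3}$$

For $G\in{\cal B}$, the function $D_{\ell_a}G=\partial_aG-G\,\partial_aH$ has $L^2(\nu)$ norm $\lesssim\|G\|_{C^1}$. Integration by parts in the variables $(u_k)_{k\in\Sigma}$ shows that $\Pi D_{\ell_a}G=0$. Using again that $\Phi_t$ is symplectic, we have
$$D_{K_j}G=\int\varphi_j(t)\bigl(D_{\ell_{a_j}}(G\circ\Phi_{-t})\bigr)\circ\Phi_t\,dt.$$
By invariance of $\nu$, it follows that
$$\int f_sD_{K_j}G\,d\nu=\int\varphi_j(t)\int(f_{s+t}-\Pi f_{s+t})\,D_{\ell_{a_j}}(G\circ\Phi_{-t})\,d\nu\,dt.$$
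By (3.1), this has modulus $\lesssim\delta\|\varphi_j\|_{C^0}\|G\|_{C^1}$. Apply this bound to each term of (3.3). $\square$

Now fix a probability density $\varphi\in C_c^\infty(-1,1)$. For $0<\varepsilon\le1$, let $\varphi_\varepsilon(t)=\varepsilon^{-1}\varphi(t/\varepsilon)$ and $A^\varepsilon=\int\varphi_\varepsilon(t)A\circ\Phi_t\,dt$. Both $\ell_a^\varepsilon$ and
$$C_a^\varepsilon=\int\varphi_\varepsilon'(t)\,\ell_a\circ\Phi_t\,dt$$
have the form required in Lemma 3.1.

**Lemma 3.2** *Let $A$ and $B$ be among the $\ell_a$ and $C_a$. Then $J=\{A^\varepsilon,B^\varepsilon\}-\{A,B\}$ satisfies*
$$|J(u)|\lesssim\varepsilon^c(1+\|u\|_*)^4,\qquad|\partial_hJ(u)|\lesssim\varepsilon^c(1+\|u\|_*)^4\|h\|_*\qquad(u\in\Omega).$$

**Proof.** The gradient $\nabla A(u)$ is the sum of a fixed trigonometric polynomial and $b(u,u)$, where $b$ is a symmetric, real bilinear, pointwise product with smooth coefficients. By (2.4), the chain rule applies on ${\rm H}^{2/5}$, and gives
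$$\nabla(A\circ\Phi_t)(u)=d\Phi_t(u)^*\nabla A(\Phi_tu),$$
$$\partial_h\nabla(A\circ\Phi_t)(u)=(\partial_hd\Phi_t(u))^*\nabla A(\Phi_tu)+2\,d\Phi_t(u)^*b(\Phi_tu,d\Phi_t(u)h).$$
By (2.3), the operator norms on $L^2$ satisfy $\|d\Phi_t(u)^*-S_{-t}\|\lesssim|t|^c$ and $\|\partial_hd\Phi_t(u)\|\lesssim|t|^c\|h\|$. By (2.4),
$$\|\Phi_tu-u\|_{L^4}\lesssim|t|^c(1+\|u\|_*),\qquad\|d\Phi_t(u)h-h\|_{L^4}\lesssim|t|^c(1+\|u\|_*)\|h\|_*.$$
Also $\|(S_{-t}-I)b(u,h)\|\lesssim|t|^c\|u\|_*\|h\|_*$, since $b(u,h)\in{\rm H}^{1/5}$. Averaging over $|t|\le\varepsilon$, we obtain
$$\|\nabla A^\varepsilon-\nabla A\|\lesssim\varepsilon^c(1+\|u\|_*)^2,\qquad\|\partial_h\nabla A^\varepsilon-\partial_h\nabla A\|\lesssim\varepsilon^c(1+\|u\|_*)^2\|h\|_*.$$
The same bounds hold for $B$, and the result follows from (2.1). $\square$

We have no such convergence for the derivatives of these brackets along the flow. We therefore introduce a time variable, so that this derivative can be moved onto the test function.

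**Definition** (Test functions) For $m\ge3$, let ${\cal T}_m$ consist of the functions $G(s,u)=\Gamma(s,P_mu,M(u))$, where $\Gamma(s,v,y)$ is smooth, vanishes for $|s|\ge5$, and vanishes for $y\ge N'$ for some $N'<N$. Let $|G|_j$ be the supremum, over $\|v\|^2\le y\le N$, of the Euclidean operator norms of the derivatives of $\Gamma$ of order at most $j$.

The derivative of $G\in{\cal T}_m$ along the curves $s\mapsto(s,\Phi_su)$ is
$$XG=(\partial_s+L)G+\{G,U\}.$$
Both $XG$ and $\|\nabla G\|_*$ are $O(m^2|G|_1)$, uniformly in $s$. We define
$$\Lambda(A)=\int\!\!\int f_s(u)A(s,u)\,\nu(du)\,ds=\int f(u)\int A(s,\Phi_su)\,ds\,\nu(du).$$
The second expression shows that, for $G\in{\cal T}_m$ and $K$ as in Lemma 3.1,
$$\Lambda(XG)=0,\qquad\Lambda(K\,XG+G\dot K)=0.\tag{3.4}$$

**Proposition 3.3** *For $V\in{\cal V}$ and $G\in{\cal T}_m$,*
$$\bigl|\Lambda(\{G,V\}-V\,XG)\bigr|\lesssim\delta^cm^2|G|_2.\tag{3.5}$$

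**Proof.** We may take $G$ real. With $A,B$ as in Lemma 3.2, let $K=\{A^\varepsilon,B^\varepsilon\}$. By (3.2) and (3.4),
$$|\Lambda(\{G,K\}-K\,XG)|=|\Lambda(D_KG)|\lesssim\delta\varepsilon^{-6}|G|_2.$$
Now $\{G,K\}=-\partial_hK$ with $h=-i\nabla G$. By Lemma 3.2, replacing $K$ by $\{A,B\}$ on the left causes an error $\lesssim\varepsilon^cm^2|G|_1$. With $\varepsilon=\delta^{1/7}$, we obtain (3.5) for each $\{A,B\}$ in place of $V$. It also holds for constants, by (3.4). It remains to express the elements of ${\cal V}$ as linear combinations of these functions.

Write $z\cdot z'=\Re(z\bar z')$. Then
$$\{C_a,\ell_b\}=\partial_b\partial_aH={\rm const}-\lambda\int\bigl(|u|^2\,a\cdot b+2(u\cdot a)(u\cdot b)\bigr),$$
and hence
$$\{C_a,\ell_1\}+\{C_{ia},\ell_i\}={\rm const}-4\lambda\int|u|^2\,\Re a.\tag{3.6}$$
The choices $a=1,e^{ix},-ie^{ix}$ give $M$ and the two quadratic elements of ${\cal V}$.

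For constant $a$, the value of $\nabla C_a$ at $x$ is the image of $a\in{\bf R}^2$ under the matrix $(1-\lambda|u(x)|^2)I-2\lambda\,u(x)\otimes u(x)$. So $\{C_1,C_i\}$ is the integral of the determinant of this matrix:
$$\{C_1,C_i\}=\int(1-\lambda|u|^2)(1-3\lambda|u|^2)=1-4\lambda M-12\lambda U.\tag{3.7}$$
Since $\lambda\ne0$, this gives $U$. $\square$

## 4. Passage to the linear Schrödinger flow

We now change the reference measure from $\nu$ to $\mu$, while keeping the same function $f_s$. Let
$$\Lambda_0(A)=\int\!\!\int_\Omega f_s(u)A(s,u)\,\mu(du)\,ds,\qquad D_K^0G=\{G,K\}+G\,LK,$$
so that $\Lambda(A)=Z^{-1}\Lambda_0(e^{-U}A)$.

**Proposition 4.1** *For $G\in{\cal T}_m$, $V\in{\cal V}$ and $n\ge m$,*
$$|\Lambda_0(D^0_{V_n}G)|\lesssim(\delta^cn^C+m^2n^{-c})|G|_2.\tag{4.1}$$
*Moreover,*
$$|\Lambda_0((\partial_s+L)G)|\lesssim\delta^cm^C|G|_2.\tag{4.2}$$

**Proof.** Let $|G|_2=1$ and $\tilde G=G\,\Theta_n(U_n)$. Then $\tilde G\in{\cal T}_n$, and $|\tilde G|_2\lesssim n^C$ by Bernstein's inequality. We apply (3.5) to $\tilde G$ and add the identity $\Lambda(X(\tilde GV_n))=0$, to obtain
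$$\bigl|\Lambda\bigl(\{\tilde G,V\}+\tilde G\,XV_n-(V-V_n)X\tilde G\bigr)\bigr|\lesssim\delta^cn^C.\tag{4.3}$$

Let $\beta_0=\Theta_n(U_n)e^{-U}$ and $\beta_1=\Theta_n'(U_n)e^{-U}$, which are $1+O(n^{-1})$ by Lemma 2.2. By (2.5) and antisymmetry, $\{U_n,U\}$ and $\{U_n,V\}+\{V_n,U\}$ are $O(n^{-c})$. Since $LU_n$ and $LV_n$ are $O(n^{1/2})$, we have
$$\begin{aligned}e^{-U}X\tilde G&=\beta_0XG+\beta_1G\,(LU_n+\{U_n,U\})\\&=(\partial_s+L)G+D^0_{U_n}G+O(m^2n^{-c}),\end{aligned}\tag{4.4}$$
and
$$\begin{aligned}e^{-U}(\{\tilde G,V\}+\tilde G\,XV_n)&=\beta_0\{G,V\}+\beta_1G\{U_n,V\}+\beta_0G\,(LV_n+\{V_n,U\})\\&=D^0_{V_n}G+O(n^{-c}).\end{aligned}\tag{4.5}$$
In particular, (4.4) is $O(m^2n^{1/2})$, so $(V-V_n)e^{-U}X\tilde G=O(m^2n^{-1/2})$. Thus (4.3) and (4.5) give (4.1).

Finally, $\Lambda_0$ annihilates the left-hand side of (4.4), by (3.4). Subtracting (4.1) with $V=U$, we find that
$$|\Lambda_0((\partial_s+L)G)|\lesssim\delta^cn^C+m^2n^{-c}.$$
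Choose $n=m\lceil\delta^{-\kappa}\rceil$, with $\kappa>0$ a sufficiently small absolute constant. $\square$

**Proposition 4.2** *Let $B_k=u_k\bar u_{k+1}$, where $-m\le k<m$. If $G\in{\cal T}_m$ vanishes for $|s|\ge1$, then*
$$|\Lambda_0(D^0_{B_k}G)|\lesssim\delta^cm^C|G|_3.\tag{4.6}$$

**Proof.** Let $(\tau_tG)(s,u)=G(s+t,S_tu)$. This operation preserves the norms $|\cdot|_j$, and $(d/dt)\tau_tG=(\partial_s+L)\tau_tG$. By linearity, (4.1) holds for $V=\int e^{ix}|u|^2=\sum_kB_k$.

Let $|t|\le\pi$ and $n\ge m$. The function $A=D^0_{V_n}\tau_{-t}G$ belongs to ${\cal T}_n$, and satisfies
$$|A|_2\lesssim n^C|G|_3,\qquad\tau_tA=D^0_{V_n\circ S_t}G.$$
For $t'$ between $0$ and $t$, the function $\tau_{t'}A$ vanishes when $|s|\ge1+\pi$, so it too belongs to ${\cal T}_n$. Integrating (4.2) over $t'$ gives
$$|\Lambda_0(\tau_tA)-\Lambda_0(A)|\lesssim\delta^cn^C|G|_3.$$
We bound $\Lambda_0(A)$ by (4.1), and obtain
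$$|\Lambda_0(D^0_{V_n\circ S_t}G)|\lesssim(\delta^cn^C+m^2n^{-c})|G|_3.\tag{4.7}$$
Now
$$V_n\circ S_t=\sum_{j=-n}^{n-1}e^{i(2j+1)t}B_j,$$
so $\Lambda_0(D^0_{B_k}G)$ is a Fourier coefficient of $t\mapsto\Lambda_0(D^0_{V_n\circ S_t}G)$. It therefore satisfies the bound (4.7), and we choose $n$ as before. $\square$

## 5. A Poincaré type inequality from two Fourier modes

Let $\varrho(v)$ be the Gaussian density of $v=P_mu\in{\bf R}^{4m+2}$ under $\mu$, which is proportional to $e^{-H_0(v)}$. For a vector field $Y$ in these coordinates, put ${\rm Div}\,Y=\varrho^{-1}{\rm div}(\varrho Y)$, with the remaining coordinates held fixed.

**Lemma 5.1** *Let $|j|\le m$, and let $G\in{\cal T}_m$ vanish for $|s|\ge1$. Then*
$$|\Lambda_0({\rm Div}(G\partial_j))|+|\Lambda_0({\rm Div}(G\bar\partial_j))|\lesssim\delta^cm^C|G|_3.\tag{5.1}$$

**Proof.** Since $f$ is real, an estimate for a vector field implies the same estimate for its complex conjugate.

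First let $j=0$. The function $\Pi f_s$ does not depend on $u_0$, so its integral against ${\rm Div}(G\partial_0)$ with respect to $\mu$ is zero. By (2.2), $\|f_s-\Pi f_s\|_{L^1(\Omega;\mu)}\lesssim\|f_s-\Pi f_s\|_{L^2(\nu)}$. Thus (3.1) gives (5.1) for $j=0$.

The Hamiltonian vector field of $B_k$ is
$$Y_k=\{\,\cdot\,,B_k\}=2i(\bar u_{k+1}\bar\partial_k-u_k\partial_{k+1}),$$
and $D^0_{B_k}G={\rm Div}(GY_k)$. Where no coefficient vanishes, the fields $e_k=u_k^{-1}\bar\partial_k$ satisfy
$$e_k-\bar e_{k+1}=\frac{Y_k}{2iu_k\bar u_{k+1}}.\tag{5.2}$$
By telescoping, $e_j$ equals $e_0$ or $\bar e_0$ plus a signed sum of $|j|$ of the fields (5.2) and their conjugates. Hence $\bar\partial_j=u_je_j$ is a combination of at most $m+1$ of the fields $\partial_0,\bar\partial_0,Y_k,\bar Y_k$. Each coefficient is a constant multiple of $u_j$ divided by at most two coordinates or their conjugates.

For $0<\eta\le1$, let $\zeta=\prod_{|k|\le m}(1-\chi(|u_k|^2/\eta^2))$. The product of $\zeta G$ with any of these coefficients lies in ${\cal T}_m$, and has $|\cdot|_3$ norm $\lesssim(m/\eta)^C|G|_3$. By Proposition 4.2 and the case $j=0$,
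$$|\Lambda_0({\rm Div}(\zeta G\bar\partial_j))|\lesssim\delta^c(m/\eta)^C|G|_3.$$
The function ${\rm Div}((1-\zeta)G\bar\partial_j)$ is $\lesssim(m^2+\eta^{-1})|G|_1$ in modulus, and is supported on a set of $\mu$ measure $\lesssim m^3\eta^2$. It therefore contributes $\lesssim m^5\eta|G|_1$. We take $\eta$ to be a small absolute power of $\delta$. $\square$

**Theorem 5.2** *There exists an absolute constant $0<\theta\le1$ with the following property. For all $\lambda\ne0$ and $N>0$, the inequality (1.4) holds for all real $f\in L^2(\nu)$ and all Lipschitz $g:\Omega\to{\bf R}$.*

**Proof.** We first show that, when $|f|\le1$ and (3.1) holds,
$$|{\rm Cov}_\nu(f,g)|\lesssim\delta^c\,{\rm Lip}(g).\tag{5.3}$$

*(i) Reduction to a finite-dimensional ball.* Let $m$ be large, and put
$$\rho=m^{-1/2},\qquad{\cal O}_j=\{v\in P_mL^2:\|v\|^2<N-j\rho\}.$$
Write $u=v+w$ with $v=P_mu$, and let $\mu'$ be the law of $w$ under $\mu$. With $\psi=\varphi_{1/m}$, define
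$$h(v)=\int\!\!\int\psi(s)\,\chi(\|w\|^2/\rho)\,f_s(v+w)\,\mu'(dw)\,ds\qquad(v\in{\cal O}_2),$$
and $h=0$ elsewhere; thus $|h|\le1$. For $\Gamma\in C_c^\infty({\cal O}_2)$, the function $\psi(s)\chi(\|w\|^2/\rho)\Gamma(v)$ lies in ${\cal T}_m$, because $\|w\|^2=M(u)-\|v\|^2$. By Lemma 5.1, each real coordinate derivative $\partial$ satisfies
$$\Bigl|\int h\,\partial(\varrho\Gamma)\,dv\Bigr|\lesssim\delta^cm^C\|\Gamma\|_{C^3}.\tag{5.4}$$

*(ii) Smoothing and convexity.* Let $r=m^{-5}$. Let $\sigma$ be the product of $4m+2$ copies of a fixed smooth even probability density with support in $[-1,1]$, each rescaled by $r/\sqrt{4m+2}$. Then $\sigma$ is supported in $\|v\|\le r$, and its derivatives of order at most three in unit directions have $L^1$ norm $\lesssim m^C$. Put $\tilde h=h*\sigma$, so that $\|\nabla\tilde h\|\lesssim m^C$ everywhere.

For measurable $b$ with $|b|\le{\bf I}_{{\cal O}_3}$, the function $\Gamma=\varrho^{-1}\,\sigma*(b\varrho)$ belongs to $C_c^\infty({\cal O}_2)$. On ${\cal O}_0$ we have $\|\nabla\log\varrho\|\lesssim m^2$, so $\varrho$ changes by a bounded factor over a distance $r$. Hence $\|\Gamma\|_{C^3}\lesssim m^C$. Since
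$$\int b\varrho\,\partial\tilde h\,dv=-\int h\,\partial(\varrho\Gamma)\,dv,$$
the supremum over $b$ in (5.4) gives $\int_{{\cal O}_3}\|\nabla\tilde h\|\varrho\,dv\lesssim\delta^cm^C$.

The set ${\cal O}_3$ is convex and the Hessian of $H_0$ is at least $I$. By the Brascamp–Lieb inequality [8], the mean $h_0$ of $\tilde h$ on ${\cal O}_3$ with respect to $\varrho$ satisfies
$$\int_{{\cal O}_3}|\tilde h-h_0|^2\varrho\,dv\le\int_{{\cal O}_3}\|\nabla\tilde h\|^2\varrho\,dv\lesssim\delta^cm^C.\tag{5.5}$$

*(iii) Return to the Gibbs measure.* Suppose that ${\rm Lip}(g)\le1$ and $|g(0)|\le1$. The function
$$\Psi(v)=g(v)\,\Theta_m(-U(v))\,\chi\bigl(6+(\|v\|^2-N)/\rho\bigr)$$
vanishes outside ${\cal O}_4$, and satisfies $|\Psi|\lesssim m^2$ and ${\rm Lip}(\Psi)\lesssim m^3$. Therefore
$$\Bigl|\int(h-\tilde h)\Psi\varrho\,dv\Bigr|\le r\|\nabla(\Psi\varrho)\|_{L^1}\lesssim m^{-1}.$$
Let $h_1=h_0/\int\chi(\|w\|^2/\rho)\,\mu'(dw)$. This does not depend on $g$, and $|h_1|\le2$ for large $m$. With (5.5), we obtain
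$$\Bigl|\int\psi(s)\int_\Omega(f_s-h_1)\,\Psi(v)\chi(\|w\|^2/\rho)\,d\mu\,ds\Bigr|\lesssim m^{-1}+\delta^cm^C.\tag{5.6}$$

The two cutoffs in $v$ and $w$ equal $1$ on $\Omega$ unless $\|w\|^2>\rho$ or $N-5\rho\le\|v\|^2<N$. The first event has probability $\lesssim m^{-1/2}$ by Markov's inequality. So does the second, because $\|v\|^2$ has the independent summand $|u_0|^2$, which has bounded density. Also $g(v)-g(u)=O(m^{-1/2})$. By Lemma 2.2(ii), it follows that
$$\|\Psi(v)\chi(\|w\|^2/\rho)-ge^{-U}\|_{L^1(\Omega;\mu)}\lesssim m^{-c}.$$
Further, $\int f_sg\,d\nu=\int f\,(g\circ\Phi_s)\,d\nu$, and $\|\Phi_su-u\|=O(m^{-c})$ for $|s|\le1/m$. Thus (5.6) gives
$$\Bigl|\int(f-h_1)g\,d\nu\Bigr|\lesssim m^{-c}+\delta^cm^C.$$
The choice $g=1$ allows us to replace $h_1$ by $\int f\,d\nu$. For small $\delta$, we take $m$ to be a small absolute power of $1/\delta$, rounded up, and obtain (5.3). For the remaining $\delta$, (5.3) is trivial.

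*(iv) Removal of the bound on $f$.* Applying (5.3) to $f\circ\Phi_{-6}$ and $g\circ\Phi_{-6}$, and recalling that $\Phi_{-6}$ is Lipschitz on $\Omega$, we find that
$$|{\rm Cov}_\nu(f,g)|\lesssim{\cal E}(f)^c\,{\rm Lip}(g)\qquad(|f|\le1).$$
Now let $\|f\|_{L^2(\nu)}=1$, and let $f^R$ be $f$ truncated at $\pm R$, where $R\ge1$. Truncation commutes with composition and decreases conditional variances, so ${\cal E}(f^R)\le{\cal E}(f)$. Also $\|f-f^R\|_{L^1(\nu)}\le1/R$. Hence
$$|{\rm Cov}_\nu(f,g)|\lesssim\bigl(R\,{\cal E}(f)^c+R^{-1}\bigr){\rm Lip}(g).$$
We optimize over $R$, and (1.4) follows by homogeneity. The constant for $\Sigma=\{0,1\}$ serves for every larger $\Sigma$, since enlarging $\Sigma$ increases ${\cal E}$. $\square$

## 6. Convergence in transportation distance and in entropy

In this section and the next, $\|\cdot\|_2$ is the norm of $L^2(\nu)$. Let ${\cal A}_0$ be the skew-adjoint generator of the unitary group $f\mapsto f\circ\Phi_{-t}$. The density of $\nu_t$ is $e^{t{\cal A}}f$, where
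$${\cal A}={\cal A}_0-\gamma(I-\Pi).$$
The density of $\nu^{(n)}$ is $T^nf$, where
$$T=\Pi R,\qquad R=\gamma(\gamma-{\cal A}_0)^{-1}.$$
By Kantorovich duality, $W_1(h\nu,\nu)$ is the supremum of ${\rm Cov}_\nu(h,g)$ over ${\rm Lip}(g)\le1$. Since $W_2^2\le2\sqrt N\,W_1$ on $\Omega$, the results below also give polynomial rates for $W_2$. We put $\alpha=\theta/4$ and $q=2/\theta$.

**Theorem 6.1** *Let $\lambda\ne0$ and $N,\gamma>0$, and let the initial law be $f\nu$.*

*(i) If $f\in L^2(\nu)$, then $W_1(\nu^{(n)},\nu)\lesssim n^{-\alpha}\|f-1\|_2$ for $n\ge1$.*

*(ii) If $f$ is Lipschitz, then for $n\ge1$*
$${\rm Ent}(\nu^{(n)}\mid\nu)\le\|T^nf-1\|_2^2\lesssim n^{-2\alpha}\,{\rm Lip}(f)^2.$$

*(iii) If ${\rm Ent}(f\nu\mid\nu)<\infty$, then ${\rm Ent}(\nu^{(n)}\mid\nu)\to0$.*

**Proof.** (i) For $h\in L^2(\nu)$ we have ${\cal A}_0Rh=\gamma(Rh-h)$, so $Rh$ is orthogonal to $h-Rh$. Therefore
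$$d(h)^2:=\|h\|_2^2-\|Th\|_2^2=\|h-Rh\|_2^2+\|(I-\Pi)Rh\|_2^2\ge\tfrac12\|h-Th\|_2^2.\tag{6.1}$$
Also $\|(Rh)\circ\Phi_{-t}-Rh\|_2\le\gamma|t|\,d(h)$. It follows that $\|(I-\Pi)(h\circ\Phi_{-t})\|_2\le(2+\gamma|t|)d(h)$, and so
$${\cal E}(h)\lesssim d(h)^2.\tag{6.2}$$

We now use the standard argument for asymptotic regularity of averaged operators. The sequence $\|T^nh-T^{n+1}h\|_2^2$ decreases, and by (6.1) its sum is at most $2\|h\|_2^2$. Hence
$$d(T^nh)^2\le2\|h\|_2\,\|T^nh-T^{n+1}h\|_2\lesssim(n+1)^{-1/2}\|h\|_2^2.\tag{6.3}$$
Theorem 5.2, with (6.2) and (6.3), gives
$$|{\rm Cov}_\nu(T^nh,g)|\lesssim(n+1)^{-\alpha}\|h\|_2\,{\rm Lip}(g).\tag{6.4}$$
Take $h=f-1$.

(ii) The same argument applies with $R^*=\gamma(\gamma+{\cal A}_0)^{-1}$ in place of $R$. We have $(T^*)^nh=R^*h'$, where $h'=(\Pi R^*)^{n-1}\Pi h$, and the analogues of (6.1) and (6.3) give $\|R^*h'-h'\|_2\lesssim n^{-1/4}\|h\|_2$. By the analogue of (6.4),
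$$|{\rm Cov}_\nu(h,T^nf)|=|{\rm Cov}_\nu((T^*)^nh,f)|\lesssim n^{-\alpha}\|h\|_2\,{\rm Lip}(f).$$
The supremum over $h$ gives the $L^2$ estimate. The entropy bound follows from $\log y\le y-1$.

(iii) The last display holds for every real Lipschitz $f$. Such functions are dense in $L^2(\nu)$, so the assertion holds for every bounded density. For unbounded $f$, write $f=(1-\eta)f'+\eta f''$, where $f',f''$ are densities and $\eta f''=f{\bf I}_{\{f>y\}}$. Entropy is convex and decreases under $T$, so
$$\limsup_{n\to\infty}{\rm Ent}(\nu^{(n)}\mid\nu)\le\eta\,{\rm Ent}(f''\nu\mid\nu)=\int_{\{f>y\}}f\log f\,d\nu-\eta\log\eta.$$
This tends to zero as $y\to\infty$. $\square$

**Theorem 6.2** *Let $\lambda\ne0$ and $N,\gamma>0$.*

*(i) If the initial law is $f\nu$ with $f\in L^2(\nu)$, then $W_1(\nu_t,\nu)\to0$ and*
$$\int_0^\infty W_1(\nu_t,\nu)^q\,dt\lesssim\|f-1\|_2^q.\tag{6.5}$$

*(ii) Let $g$ be Lipschitz on $\Omega$. For $\nu$-almost every initial field, the process $u(t)$ almost surely satisfies*
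$$\limsup_{t\to\infty}\,t^{\alpha/2}\Bigl|\frac1t\int_0^tg(u(s))\,ds-\int g\,d\nu\Bigr|<\infty.\tag{6.6}$$

**Proof.** (i) We pass from the conservative to the damped evolution by Haraux's argument [13]. For real $h\in L^2(\nu)$, let $h(t)=e^{t{\cal A}}h$ and
$$\Delta(t)=\int_t^{t+12}\|(I-\Pi)h(s)\|_2^2\,ds=\frac{\|h(t)\|_2^2-\|h(t+12)\|_2^2}{2\gamma}.$$
Then $\Delta(t)\to0$ and $\int_0^\infty\Delta(t)\,dt\lesssim\|h\|_2^2$. Duhamel's formula gives
$$\|h(t+s)-h(t)\circ\Phi_{-s}\|_2^2\lesssim\Delta(t)\qquad(0\le s\le12),$$
so ${\cal E}(h(t))\lesssim\Delta(t)$. By Theorem 5.2,
$$\sup_{{\rm Lip}(g)\le1}|{\rm Cov}_\nu(h(t),g)|^q\lesssim\|h\|_2^{q-2}\Delta(t).\tag{6.7}$$
Take $h=f-1$ and integrate.

(ii) Suppose that $\int g\,d\nu=0$ and ${\rm Lip}(g)\le1$, and start the process from $\nu$. By (6.7) with $h=g$, the autocorrelation of $g(u(t))$ belongs to $L^q(0,\infty)$. By Hölder's inequality, the average over $[0,t]$ has variance $\lesssim t^{-1/q}$. At $t_j=j^{4q}$, this average therefore exceeds $1/j$ in modulus with probability $\lesssim j^{-2}$. As $g$ is bounded, the average changes by $\lesssim1/j$ between $t_j$ and $t_{j+1}$. Since $1/j=t_j^{-\alpha/2}$, the Borel–Cantelli lemma gives (6.6). $\square$

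## 7. Absence of a spectral gap

To conclude, we show that the rate in Theorem 6.1(i) cannot be improved beyond a power. The reason is that the actions $J_k=\omega_k|u_k|^2$ of the high modes are almost conserved, as one step of Birkhoff normal form shows.

**Lemma 7.1** *For $k\ge1$ and $t\in{\bf R}$, we have $\|J_k\circ\Phi_t-J_k\|_2\lesssim(1+|t|)/k$.*

**Proof.** The Fourier coefficients of the nonlinearity are
$$(|u|^2u)_k=(2M-|u_k|^2)u_k+\sum_{jl\ne0}u_{k+j}\bar u_{k+j+l}u_{k+l}\qquad(k\in{\bf Z}).\tag{7.1}$$
Distinct monomials in the sum are orthogonal under $\mu$, and the threefold convolution of $(\omega_k^{-1})$ is $\lesssim\omega_k^{-1}$. By hypercontractivity, both $u_k$ and $(|u|^2u)_k$ are $O(\omega_k^{-1/2})$.

Let $F_{jl}=u_{k+j}\bar u_{k+j+l}u_{k+l}\bar u_k$, so that $LF_{jl}=2ijl\,F_{jl}$, and put
$$Q=\lambda\,\Re\sum_{jl\ne0}\frac{F_{jl}}{jl}.$$
By (1.2) and (7.1), $(d/dt)|u_k|^2=\Re\bigl(2i\lambda\sum_{jl\ne0}F_{jl}\bigr)=LQ$. Hence
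$$\frac d{dt}\bigl(|u_k|^2-Q\bigr)=-\{Q,U\}.\tag{7.2}$$
The right-hand side consists of four series like $Q$, in each of which one factor is replaced by a constant multiple of the corresponding coefficient of $|u|^2u$ or its conjugate.

Let $a_j=|j|^{-1}+\omega_{k+j}^{-1/2}$ for $j\ne0$. Since $|j|+\omega_{k+j}^{1/2}\ge k$, we have $|j|^{-1}\omega_{k+j}^{-1/2}\le a_j/k$. By the inequalities of Minkowski and Hölder,
$$\|Q\|_2+\|\{Q,U\}\|_2\lesssim k^{-3}\sum_{jl\ne0}a_ja_l\,\omega_{k+j+l}^{-1/2}\lesssim k^{-3},$$
where the last step is Young's inequality for three sequences in $\ell^{3/2}$. Young's inequality also shows that all the series above converge absolutely in $L^2(\nu)$, which justifies (7.2) in integrated form. We multiply by $\omega_k$ and use the invariance of $\nu$. $\square$

**Theorem 7.2** *Let $\lambda\ne0$ and $N,\gamma>0$.*

*(i) For all $t\ge0$ and $n\ge0$, the operators $e^{t{\cal A}}$ and $T^n$ have norm one on the functions of mean zero in $L^2(\nu)$.*

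*(ii) There exists $c_0>0$ such that for each $n\ge1$ there is a probability density $f$ with $\|f\|_2\le2$ and*
$$W_1(\nu^{(n)},\nu)\ge\frac{c_0}n,\qquad\inf_{0\le t\le n}W_1(\nu_t,\nu)\ge\frac{c_0}n.$$

**Proof.** For large $k$ we have $\Pi J_k=J_k$. Lemma 7.1 then gives $\|TJ_k-J_k\|_2\lesssim1/k$. With Duhamel's formula, it also gives $\|e^{t{\cal A}}J_k-J_k\|_2\lesssim1/k$ for $0\le t\le1$. Since these operators are contractions,
$$\|T^nJ_k-J_k\|_2\lesssim\frac nk,\qquad\|e^{t{\cal A}}J_k-J_k\|_2\lesssim\frac{1+t}k.\tag{7.3}$$

The density $d\nu/d\mu$ can be approximated in $L^2(\mu)$ by functions of finitely many modes. So as $k\to\infty$, the moments of $J_k^{1/2}$ under $\nu$ converge to those of $|\xi_0+i\xi_0'|$. In particular, the variance of $J_k$ has a positive limit, and (i) follows from (7.3).

For (ii), take $f=J_k/\int J_k\,d\nu$ and $g(u)=|u_k|$, which is $1$-Lipschitz. Then $\|f\|_2^2\to2$ and $\|g\|_2\lesssim1/k$, while $k\,{\rm Cov}_\nu(f,g)$ has a positive limit. By (7.3), there exist $c_1,C_1>0$ such that, for large $k$ and $0\le t\le n$, both ${\rm Cov}_\nu(T^nf,g)$ and ${\rm Cov}_\nu(e^{t{\cal A}}f,g)$ are at least
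$$\frac{c_1}k-\frac{C_1n}{k^2}.$$
We take $k$ to be a sufficiently large fixed multiple of $n$. $\square$

Theorems 6.1(i) and 7.2(ii) together give (1.5).
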